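# A SHORT PROOF OF CONFORMAL COVERAGE UNDER TRAINING AND CALIBRATION POISONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal Prediction (CP) turns the scores of a model into prediction sets with a prescribed coverage, but poisoned data can void this guarantee. `JointCP`, a recent defense, takes a two-level vote over a grid of conformal predictors, and its main theorem bounds the coverage when both training and calibration data are poisoned. The existing proof analyzes two auxiliary defenses, composes their guarantees, and optimizes an auxiliary threshold. We obtain the same bound by inspecting one predictor, drawn at random and evaluated on clean data. The proof is self-contained and takes three short steps. We also show that the bound is false without two conventions that the original proof uses implicitly.

## 1 INTRODUCTION

Conformal Prediction (CP) (Papadopoulos et al., 2002; Vovk et al., 2005) quantifies the uncertainty of a trained model by ranking the score of a test sample among the scores of held-out calibration samples. If these samples are exchangeable, the resulting prediction set misses the true label with probability at most a chosen level $\epsilon$.

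An adversary who edits the data can change both the model and the ranks. Anonymous (2026), cited below as [S], introduced `JointCP` to resist such attacks. It pairs $m_1$ models with $m_2$ calibration splits, votes over the splits within each model, and then votes over the models. The main theorem, [S, Theorem 3.2], bounds the miscoverage after $c_{tr}$ training edits and $c_{cal}$ calibration edits by

$$
\frac{\epsilon+c_{cal}/n}{\theta\,(\theta-c_{tr}/m_1)},\qquad \theta=1-\frac1\alpha, \tag{1}
$$

where $n$ is the number of calibration samples and $\alpha>1$ sets the voting threshold. The proof in [S] establishes a separate coverage theorem for each level of the vote.

We show that neither intermediate theorem is needed. Call a predictor *fragile* if its clean p-value for the true label is within the adversary's reach of $\epsilon$. A randomly drawn predictor is fragile with probability at most the numerator of (1). Whenever the attack succeeds, the fraction of fragile predictors is at least the denominator. Dividing gives the theorem.

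Our contributions are the following:

- We prove the main theorem of [S], with the same constants and parameter range, from one probability estimate on clean data.
- The same argument covers insertions, deletions and tied scores with no separate treatment.
- We identify two conventions of the original proof that the bound requires, and give a weaker bound that holds without the second.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 Conformal Prediction (CP)

A model $\pi$ and a conformal function $\mathcal F$ assign a real score $s(z)=\mathcal F(\pi,x,y)$ to each sample $z=(x,y)$. The p-value of $z$ against a calibration multiset $\mathbb D$ is

$$
p(\pi,\mathbb D;z)=\frac{1+|\{z'\in\mathbb D: s(z')\ge s(z)\}|}{1+|\mathbb D|}. \tag{2}
$$

At level $\epsilon\in(0,1)$, the predictor *accepts* the label $y$ for $x$ if this p-value exceeds $\epsilon$, and *rejects* it otherwise.

We make the usual assumption: given the clean training set $\mathbb D_{tr}$, the $n$ samples of the clean calibration set $\mathbb D_{cal}$ and the test sample $z^{te}=(x^{te},y^{te})$ are exchangeable. If $\mathcal F$ is randomized, as in APS (Romano et al., 2020), each sample carries its own auxiliary random variable.

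### 2.2 Threat Model

As in [S], a fixed assignment divides $\mathbb D_{tr}$ into $m_1$ splits and $\mathbb D_{cal}$ into splits $\mathbb D^1_{cal},\dots,\mathbb D^{m_2}_{cal}$ of sizes $n_1,\dots,n_{m_2}$. Training on a split is deterministic.

- **Adversary capability.** An *edit* inserts, deletes or replaces one sample in one split. The adversary makes at most $c_{tr}$ training edits. It makes at most $c_k$ edits in calibration split $k$, where $\sum_k c_k\le c_{cal}$.
- **Adversary knowledge.** Within these budgets, the edits may depend on the algorithm and on all the data, including the test sample.

**Conventions.** The proof of [S, Theorem A.3], on which the main theorem rests, uses two conventions that the statement does not repeat.

- **(C1) Balanced splits.** That proof sets $n_k=n/m_2$. We need only $n_k+1\ge n/m_2$.
- **(C2) Constant split budgets.** The numbers $c_k$ are arbitrary and unknown to the defender, but they are constants, as in [S, Equation (22)].

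Proposition 3.3 shows that neither convention can simply be dropped.

## 3 COVERAGE OF JOINTCP FROM ONE RANDOM PREDICTOR

### 3.1 Overview

Picture the predictors as a grid, with one row per model and one column per calibration split. To remove the true label, the adversary needs many rejections in each of many rows. At most $c_{tr}$ of these rows have a changed model. In the other rows, every rejection comes from a p-value that was already small before the attack. A successful attack therefore requires many small entries in the *clean* grid, where exchangeability applies directly.

### 3.2 JointCP

We recall the construction of [S]. Fix $\alpha>1$.

1. Train a model $\pi_i$ on training split $i$, for each $i\in[m_1]$.
2. Let $CP_{i,k}$ be the level-$\epsilon$ predictor that uses $\pi_i$ and calibration split $k$.
3. Model $i$ votes for a label if at least $m_2/\alpha$ of $CP_{i,1},\dots,CP_{i,m_2}$ accept it. Otherwise it votes against the label.
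4. Output the labels for which at least $m_1/\alpha$ models vote.

The output is denoted $\mathbb C_*(x^{te})$ on clean data and $\mathbb C'_*(x^{te})$ on poisoned data. Throughout, $\theta=1-1/\alpha$.

### 3.3 Coverage Guarantee

#### 3.3.1 Distribution-Free Coverage

The next two theorems are due to [S] and keep their numbers. *Appendices A and B.1 contain the complete new proof.*

**Theorem 3.1 (Clean data).** *Without poisoning,*

$$
\Pr[y^{te}\in\mathbb C_*(x^{te})]\ge 1-\frac{\alpha^2\epsilon}{(\alpha-1)^2}.
$$

**Theorem 3.2 (Poisoned training and calibration data).** *In the setting of Section 2, if $c_{tr}<m_1(1-1/\alpha)$, then*

$$
\Pr[y^{te}\in\mathbb C'_*(x^{te})]\ge 1-\frac{\alpha}{\alpha-1}\cdot\frac{\epsilon+\frac{c_{cal}}{|\mathbb D_{cal}|}}{1-\frac1\alpha-\frac{c_{tr}}{m_1}}. \tag{3}
$$

**Remark:** Theorem 3.1 is the case $c_{tr}=c_{cal}=0$. By conditioning, (3) also holds when the budgets $c_k$ are chosen using the training data and independent randomness.

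#### 3.3.2 Scope of the Guarantee

The remaining results explain the hypotheses. They are not used in the proof of Theorem 3.2.

**Proposition 3.3 (Both conventions are needed).** *Inequality (3) can fail in each of the following cases:*

*(i) (C2) holds, but the calibration splits are unbalanced;*

*(ii) the splits have equal size, but the adversary divides $c_{cal}$ among them after seeing the calibration data.*

**Theorem 3.4 (Data-dependent split budgets).** *Assume (C1) and $c_{tr}<\theta m_1$. Let the adversary distribute at most $c_{cal}$ calibration edits in any data-dependent way. For every integer $b\ge0$ such that $d=\lfloor c_{cal}/(b+1)\rfloor<\theta m_2$,*

$$
\Pr[y^{te}\in\mathbb C'_*(x^{te})]\ge 1-\frac{\epsilon+b\,m_2/n}{(\theta-d/m_2)(\theta-c_{tr}/m_1)}. \tag{4}
$$

**Remark:** The choice $b=\lfloor 2c_{cal}/(\theta m_2)\rfloor$ gives $d<\theta m_2/2$ and $bm_2\le 2c_{cal}/\theta$. Dropping (C2) therefore multiplies the miscoverage bound (1) by at most $4/\theta$.

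## 4 COMPARISON WITH THE ORIGINAL PROOF

The proof in [S] is the only earlier proof of the joint bound that we know. We compare the two in four respects.

*(i) Structure.* The original argument has four stages:

1. It proves a coverage bound for a one-level vote [S, Lemma 2].
2. It analyzes a training-only defense by comparison with a clean vote at a second parameter $\beta$ [S, Theorem A.1].
3. It analyzes a calibration-only defense, by computing the coverage of each poisoned predictor and applying Markov's inequality again [S, Theorem A.3].
4. It composes the two defenses through an effective significance level and optimizes $\beta$ [S, Appendix B.2].

Our proof handles both attacks and both votes in one deterministic count. It has no auxiliary defense, no second threshold and no optimization. It never estimates the coverage of a poisoned predictor or of a row.

*(ii) Shared ingredients.* Both proofs use the validity of conformal p-values, their bounded sensitivity to edits, and a first-moment bound. Our random draw is a form of Markov's inequality, applied once. The two facts about p-values are proved in a few lines each in Appendix A.

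*(iii) Other routes.* One could shorten the text of [S] by quoting general voting bounds, such as those of Gasparin & Ramdas (2024), at each level. That route retains the composition of two coverage statements, and it still needs both facts from Appendix A.

*(iv) Generality.* The calculation in [S, Theorem A.3] assumes distinct scores and keeps the denominator of the p-value fixed. As written, it therefore treats replacements. Ours also allows ties, insertions and deletions.

## 5 RELATED WORK

**Conformal prediction and voting.** Our Lemma 1 is the classical rank argument (Vovk et al., 2005). First-moment bounds for votes of dependent prediction sets appear in Cherubin (2019), Solari & Djordjilović (2022) and Gasparin & Ramdas (2024). They are dual to the rule of Rüger (1978) for combining p-values. We combine this principle with a folklore fact about two-tier elections: the winning side must hold at least the product of the two quotas.

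**Robust CP.** Levine & Feizi (2021) used disjoint training splits to confine each edit to one model. Scholten & Günnemann (2025) partition both training and calibration data to obtain pointwise certificates for CP. Zargarbashi et al. (2024) handle calibration poisoning by a deterministic comparison with the clean threshold, followed by the clean coverage guarantee. Our reduction to clean p-values follows the same principle. Zhang et al. (2026) study interval length when both stages are contaminated. They also describe EnCP (Yang et al., 2026), a partition-and-vote defense against training or calibration poisoning, which we know only through their description.

The closest work is [S]. The algorithm, Theorems 3.1 and 3.2, and the replacement case of our Lemma 2 all appear there.

## 6 CONCLUSION

The miscoverage bound of `JointCP` is a ratio of two bounds on the chance that a random clean predictor is fragile. One is an unconditional upper bound, and the other is a lower bound given a successful attack. This observation proves the theorem without a coverage statement for either level of the vote.

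## REFERENCES

Anonymous. Provably robust conformal prediction against arbitrary data poisoning attacks. Submission to ICLR 2027, 2026. Cited as [S].

Giovanni Cherubin. Majority vote ensembles of conformal predictors. *Machine Learning*, 108, 2019.

Matteo Gasparin and Aaditya Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.

Alexander Levine and Soheil Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In *ICLR*, 2021.

Harris Papadopoulos, Kostas Proedrou, Volodya Vovk, and Alex Gammerman. Inductive confidence machines for regression. In *ECML*, 2002.

Yaniv Romano, Matteo Sesia, and Emmanuel Candès. Classification with valid and adaptive coverage. In *NeurIPS*, 2020.

Bernhard Rüger. Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika*, 25, 1978.

Yan Scholten and Stephan Günnemann. Provably reliable conformal prediction sets in the presence of data poisoning. In *ICLR*, 2025.

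Aldo Solari and Vera Djordjilović. Multi split conformal prediction. *Statistics & Probability Letters*, 184, 2022.

Vladimir Vovk, Alexander Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Yang et al. EnCP, 2026. As cited in Zhang et al. (2026).

Soroush H. Zargarbashi, Mohammad Sadegh Akhondzadeh, and Aleksandar Bojchevski. Robust yet efficient conformal prediction sets. In *ICML*, 2024.

Xiao Zhang, Bowen Zhang, and Lie He. Split conformal interval length under Huber contamination. arXiv:2610.15458, 2026.

## A PREREQUISITES

Fix a model $\pi$ and write $p(\mathbb D)=p(\pi,\mathbb D;z^{te})$.

**Lemma 1 (Ranks).** *If $z^{te}$ and the $N$ samples of $\mathbb D$ are exchangeable, then $\Pr[p(\mathbb D)\le t]\le t$ for every $t\ge0$.*

*Proof.* Give each of the $N+1$ samples its p-value against the other $N$. Let $J$ be the set of indices whose p-value is at most $t$. If $J$ is nonempty, a lowest-scoring member has numerator at least $|J|$ in (2), so $|J|\le t(N+1)$. By exchangeability, the test index lies in $J$ with probability $\mathbb E|J|/(N+1)\le t$. $\square$

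**Lemma 2 (Edits).** *If at most $c$ edits turn $\mathbb D$ into $\mathbb D'$ and $p(\mathbb D')\le\epsilon$, then $p(\mathbb D)\le\epsilon+c/(|\mathbb D|+1)$.*

*Proof.* Put

$$
\Delta(\mathbb D)=(|\mathbb D|+1)\big(p(\mathbb D)-\epsilon\big)=1-\epsilon+\sum_{z\in\mathbb D}\big(\mathbf 1[s(z)\ge s(z^{te})]-\epsilon\big).
$$

Each summand is $1-\epsilon$ or $-\epsilon$, so inserting, deleting or replacing one changes $\Delta$ by at most $1$. Hence $\Delta(\mathbb D)\le\Delta(\mathbb D')+c\le c$. $\square$

## B PROOFS

### B.1 Proof of Theorems 3.1 and 3.2

*Proof.* Call a pair $(i,k)$ *fragile* if the clean model $\pi_i$ and the clean split $\mathbb D^k_{cal}$ satisfy

$$
p(\pi_i,\mathbb D^k_{cal};z^{te})\le\epsilon+\frac{c_k}{n_k+1}.
$$

Draw a pair uniformly from $[m_1]\times[m_2]$, independently of everything else, and let $F$ be the event that it is fragile. Lemma 1, applied conditionally on $\mathbb D_{tr}$, and (C1) give

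$$
\Pr[F]\le\epsilon+\frac1{m_2}\sum_{k=1}^{m_2}\frac{c_k}{n_k+1}\le\epsilon+\frac{c_{cal}}{n}. \tag{5}
$$

Let $M$ be the event $y^{te}\notin\mathbb C'_*(x^{te})$, and fix any data and attack for which $M$ occurs. More than $\theta m_1$ models vote against $y^{te}$, so more than $\theta m_1-c_{tr}$ unchanged models do. Each of these has more than $\theta m_2$ predictors that reject $y^{te}$ after the attack. By Lemma 2, all the corresponding pairs are fragile. They make up at least a fraction $\theta(\theta-c_{tr}/m_1)$ of the grid, so

$$
\Pr[F]\ge\theta\Big(\theta-\frac{c_{tr}}{m_1}\Big)\Pr[M]. \tag{6}
$$

The coefficient is positive by hypothesis, and (5) and (6) together give (3). Taking $c_{tr}=c_{cal}=0$ gives Theorem 3.1. $\square$

### B.2 Proof of Proposition 3.3

*Proof.* Both examples have $c_{tr}=0$ and use the score $1-\pi_y(x)$, one minus the predicted probability of the label.

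**(i)** Take $m_1=1$, $m_2=3$, $\alpha=2$ and $\epsilon=0.05$. Let the split sizes be $(19,19,2462)$ and the budgets $(19,19,0)$. Let the clean scores be independent and uniform on $(0,1)$.

The adversary replaces every sample of the two small splits by a sample of score $0$. Both p-values of the true label become $1/20=\epsilon$. At most one predictor accepts it, which is below the threshold $3/2$. The coverage is therefore $0$, whereas (3) asserts at least $1-4(0.05+38/2500)=0.7392$.

**(ii)** Take $m_1=m_2=2$, $\alpha=1.99$, $n_1=n_2=N$, $\epsilon=1/(N+1)$ and $c_{cal}=3$. Since $2/\alpha>1$, a single rejection removes a label from the output. With $M$ as in Appendix B.1, inequality (3) would imply

$$
N\Pr[M]\le\Big(\frac{199}{99}\Big)^2\Big(\frac N{N+1}+\frac32\Big)<10.11 . \tag{7}
$$

Let the $2N$ calibration features and the test feature be a uniformly random ordering of $0,1,\dots,2N$. There are two classes, and all these samples have label $1$. They are exchangeable. Let $\pi_1$ and $\pi_2$ give label $1$ the probabilities $x/(2N)$ and $1-x/(2N)$, respectively. These models minimize cross-entropy on fixed training splits with those label frequencies.

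The adversary learns $x^{te}$ from the calibration set, as the one missing value. Suppose $x^{te}=j<N$. Under $\pi_1$, the calibration samples counted in (2) are exactly the $j$ samples with smaller features. Let $H_j$ of them lie in the first split.

If $\min(H_j,j-H_j)\le3$, the adversary picks a split containing at most three of them and changes their features to $2N$. The p-value for that split becomes $1/(N+1)=\epsilon$, so $M$ occurs. For $x^{te}>N$, the adversary uses the mirror-image attack on $\pi_2$. Thus

$$
\Pr[M]\ge\frac2{2N+1}\sum_{j=0}^{N-1}\Pr[\min(H_j,j-H_j)\le3].
$$

For fixed $j$, the hypergeometric variable $H_j$ converges in law to $B_j\sim\mathrm{Binomial}(j,1/2)$ as $N\to\infty$. Also $\sum_{j\ge0}\Pr[B_j\le3]=8$, since this sum is the expected number of fair tosses needed to see four heads. Fatou's lemma and inclusion–exclusion give

$$
\begin{aligned}
\liminf_{N\to\infty}N\Pr[M]
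&\ge\sum_{j\ge0}\big(2\Pr[B_j\le3]-\Pr[j-3\le B_j\le3]\big)\\
&=16-\Big(4+\frac{14}{16}+\frac{20}{32}+\frac{20}{64}\Big)=10.1875 .
\end{aligned}
$$

This contradicts (7) for all large $N$. $\square$

### B.3 Proof of Theorem 3.4

*Proof.* In Appendix B.1, define fragility with $b$ in place of every $c_k$. Then (5) becomes $\Pr[F]\le\epsilon+bm_2/n$.

In any attack, at most $d$ calibration splits receive more than $b$ edits. On $M$, each of the more than $\theta m_1-c_{tr}$ unchanged models voting against $y^{te}$ has more than $\theta m_2-d$ rejections outside those splits. These pairs are fragile by Lemma 2. Hence

$$
\Pr[F]\ge(\theta-d/m_2)(\theta-c_{tr}/m_1)\Pr[M],
$$

and (4) follows. $\square$

## C LIMITATION

The example in Proposition 3.3(ii) uses samples that are exchangeable, as [S] assumes, but not independent. We do not determine whether (C2) can be removed from (3) under the stronger assumptions that the samples are i.i.d. and the test sample is hidden from the adversary. The proof in [S] does not cover that case either. Theorem 3.4 applies to it with weaker constants.

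The label-wise certificate [S, Theorem 3.3] is a separate deterministic statement, which we do not revisit.
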